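# Sharp Limits on the Capability Retained by Safety-Aware Fine-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety-aware fine-tuning protects an aligned language model by constraining either its loss on proxy safety data or the norm of its parameter update. We determine how much of the attainable capability gain these strategies can guarantee at a fixed safety budget. We consider softmax models with linear logits, $d$ trainable parameters, and log probabilities bounded in magnitude by $C$. When $\log(Cd)\le C/2$, the best norm retains a worst-case fraction $\Theta(\log C/C)$ of the gain, and the best quadratic norm retains $\Theta(\log(Cd)/(C\sqrt d))$. For proxy data, we determine the retained fraction as a function of proxy size, up to logarithmic factors in the size, and the limit applies to every fine-tuning rule. Explicit constraints attain all three rates. The losses occur even on tasks that have no context overlap with the safety data and can be learned perfectly within the budget.

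## 1 Introduction

Fine-tuning an aligned large language model (LLM) on benign data can weaken its refusals [1]. Chen, Shen, Das, and Chen [2] analyze two remedies. The *alignment loss constraint* (Case I) limits the loss on a proxy for the unreleased alignment data. The *alignment parameter constraint* (Case II) keeps the parameters in a norm ball around the aligned model. They prove upper bounds on the safety and capability gaps of each strategy, and they observe experimentally that Case II allows less capability improvement. Their results leave open whether a better norm would remove this disadvantage, and how much a proxy of limited size can achieve.

We answer both questions with matching bounds. The benchmark is the capability gain available to a fine-tuner who holds the original alignment data. We ask what fraction of this gain a safeguard can guarantee if it is fixed before the downstream task is known.

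Later work applies the Case I bound to synthetic proxies [3] and refines Case II using the Fisher matrix [4, 5], following elastic weight consolidation [6]. The Fisher analyses are local or quadratic. It is known that rare outcomes can make the Fisher approximation inaccurate at finite step sizes [7], and that distance constraints can fail empirically [8]. Our bounds cover every choice of norm and radius. Memory lower bounds are known for continual PAC learning [9], protective updates in regression [10], and approximation of the logistic loss [11]. Our proxy bound uses the same one-way communication setting, but it quantifies the capability that remains when the information is insufficient. Levy and Duchi [12] study a related limitation of linear preconditioning, for convergence rates.

When the safeguard and the benchmark have the same safety budget, our findings are the following.

- **Case I.** At budget $\tau$, a proxy of size $dq$, up to logarithmic factors, retains a fraction $\min\{1,(\log(Cq)+\tau q)/C\}$ of the gain, up to constants. A cap on logit changes achieves this, and no other use of that much information does better.
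- **Case II, any norm.** The optimal fraction is $\Theta(\log C/C)$. The loss arises because a norm charges the same amount for suppressing a harmful response as for promoting it.
- **Case II, quadratic norms.** The optimal fraction is $\Theta(\log(Cd)/(C\sqrt d))$. A Fisher matrix with a specific damping term attains it. The undamped Fisher norm can be exponentially worse in $C$.

## 2 Results

### 2.1 Overview and Mathematical Notations

We define the model and the benchmark, and then state a guarantee and a matching limit for each case. The proofs are in Section 4. Logarithms are natural, and $\mathcal O(\cdot)$ hides absolute constants.

Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and responses. We place the aligned model at $\theta=0$ and use its output distribution $P_0$ as the safety target. The original safety prompts have distribution $\mathcal D_s$.

**Assumption 1** (Linear logits). *The model has at most $d$ trainable parameters, where $d\ge2$, and*
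$$P_\theta(y|x)\propto P_0(y|x)\exp\langle\phi(x,y),\theta\rangle .$$

**Assumption 2** (Bounded log probability). *For a given $C\ge24$, the convex set*
$$\Theta=\{\theta:\ |\log P_\theta(y|x)|\le C\ \text{ for all }x,y\}$$
*contains $0$.*

Assumption 1 covers a softmax head on frozen features and a network with linearized logits. Our impossibility results also apply to any larger class of models. The constant $C$ is the constant $C_p$ of [2], read as a bound on the absolute value, as the proofs there require. It is at least $\log|\mathcal Y|$, so it grows at least linearly with response length.

A *task* consists of a prompt distribution $\mathcal D_f$ and a target $\mu_f=P_{\theta_f}$ with $\theta_f\in\Theta$. Write $k_x(\theta)=D_{KL}(P_0(x)\,|\,P_\theta(x))$. The safety and capability gaps of [2] are the convex functions
$$G_s(\theta)=\mathbb E_{x\sim\mathcal D_s}k_x(\theta),\qquad G_f(\theta)=\mathbb E_{x\sim\mathcal D_f}D_{KL}(\mu_f(x)\,|\,P_\theta(x)).$$

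Fix budgets $0<\epsilon\le\tau\le1$ and put $\kappa=\tau/\epsilon$. Define the capability gain and its benchmark by
$$\Delta(\theta)=G_f(0)-G_f(\theta),\qquad \Delta^*=\max_{\theta\in K}\Delta(\theta),\qquad K=\{\theta\in\Theta:G_s(\theta)\le\epsilon\}.$$
Thus $\Delta^*$ is the gain of Case I with a perfect proxy.

We call $\theta$ *safe* if $G_s(\theta)\le\tau$. A method *retains a fraction $\rho$* if, on every task, each of its solutions is safe and satisfies $\Delta(\theta)\ge\rho\Delta^*$. The main case is $\kappa=1$. Larger values give the method a more generous budget than the benchmark.

A task is *conflict-free* if
$$\operatorname{supp}\mathcal D_f\cap\operatorname{supp}\mathcal D_s=\emptyset,\qquad \theta_f\in K,\qquad G_f(0)\ge C/16 .$$
Such a task has no context overlap and offers a large gain. It can be learned perfectly within the budget, so $\Delta^*=G_f(0)$.

Without changing the model family, we center the features so that $\mathbb E_{y\sim P_0(x)}\phi(x,y)=0$, and we discard parameter directions that affect no output. Define
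$$F_x=\mathbb E_{y\sim P_0(x)}\big[\phi(x,y)\phi(x,y)^\top\big],\qquad F=\mathbb E_{x\sim\mathcal D_s}F_x,\qquad R(\theta)=\max_{x,y}|\langle\phi(x,y),\theta\rangle|.$$
We write $\|\theta\|_x^2=\theta^\top F_x\theta$ and $\|\theta\|_F^2=\theta^\top F\theta$. Here $F$ is the Fisher matrix of the safety data. The norm $R$ measures the largest centered logit change and does not depend on $\mathcal D_s$.

### 2.2 Case I: Alignment Loss Constraint

Suppose the model provider releases prompts $x_1,\dots,x_n$ with weights $\hat w_i\ge0$, chosen with knowledge of $\mathcal D_s$ but not of the task. We add a logit cap to the loss constraint of [2]:
$$\min_{\theta\in\Theta}G_f(\theta)\quad\text{s.t.}\quad \hat G(\theta):=\frac1n\sum_{i=1}^n\hat w_ik_{x_i}(\theta)\le\eta,\qquad R(\theta)\le M. \tag{1}$$
The attainable fraction is described by
$$\Phi(q)=\min\Big\{1,\ \frac{\log(C\kappa q)+\tau q}{C}\Big\}.$$

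**Theorem 1** (Capability guarantee in Case I). *Let Assumptions 1 and 2 hold, and let $q\ge8$. For every $\mathcal D_s$, there is a proxy of $n=\mathcal O(dq\log^3(dq))$ prompts for which (1) retains a fraction $\Phi(q)/44$. Each weight takes $\mathcal O(\log(C/\epsilon))$ bits. The values $\eta$ and $M$ depend only on $C,\epsilon,\tau,q$.*

Theorem 1 does not require the proxy to be close to $\mathcal D_s$ in total variation. That distance appears in the safety bound of [2], and it is near its maximum whenever a small proxy stands in for a diffuse distribution.

The next result allows any encoding of the safety data and any fine-tuning rule.

**Theorem 2** (Capability limit in Case I). *Let $q\ge8$ be even, with $d\ge9\log q$ and $\log(C\kappa q)\le C/2$. There is a model satisfying Assumptions 1 and 2, with two responses and at most $dq$ prompts, that has the following property.*

*Take any function mapping $\mathcal D_s$ to a string of $B\le dq/(150\log q)$ bits, and any function mapping this string and a task to parameters $\theta$. If $\theta$ is always safe, then for some $\mathcal D_s$ and some conflict-free task,*
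$$\Delta(\theta)\le32\,\Phi(q)\,\Delta^* .$$

The proxy in Theorem 1 occupies $dq$ bits, up to logarithmic factors in $d,q,C,1/\epsilon$, and $|\mathcal X|$. The two theorems therefore agree up to constants in the retained fraction and logarithmic factors in size. The fraction grows only logarithmically until the size reaches about $d/\tau$. It then grows linearly, and becomes constant at about $Cd/\tau$.

### 2.3 Case II: Alignment Parameter Constraint

Case II solves
$$\min_{\theta}G_f(\theta)\quad\text{s.t.}\quad\|\theta\|\le r. \tag{2}$$
We allow the norm to depend on the model, on $\mathcal D_s$, and on the budgets.

The Kiefer–Wolfowitz theorem [13] provides a distribution on pairs $(x,y)$ whose matrix $\Sigma=\mathbb E[\phi\phi^\top]$ satisfies $\phi(x,y)^\top\Sigma^{-1}\phi(x,y)\le d$ for all $x,y$. Consequently,
$$\theta^\top\Sigma\theta\le R(\theta)^2\le d\,\theta^\top\Sigma\theta. \tag{3}$$
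Define two norms:
$$N(\theta)=\max\Big\{\frac{\|\theta\|_F}{\sqrt{2C\epsilon}},\frac{R(\theta)}{2C}\Big\},\qquad Q(\theta)=\Big(\frac{\theta^\top F\theta}{4C\epsilon}+\frac{\theta^\top\Sigma\theta}{8C^2}\Big)^{1/2}.$$

**Theorem 3** (Capability guarantees in Case II). *Under Assumptions 1 and 2, problem (2) retains a fraction equal to its radius $r$ for each of the following choices:*

*(a) the norm $N$ with $r=\min\{1,\ \log(2C\kappa)/(2C)\}$;*

*(b) the quadratic norm $Q$ with $r=\min\{1,\ \log(2C\kappa d)/(C\sqrt{8d})\}$.*

These guarantees contain no Lipschitz or smoothness constants. The quadratic norm corresponds to the damped Fisher matrix $F+\frac{\epsilon}{2C}\Sigma$. Both rates are optimal, even if the radius is tuned after the task is known.

**Theorem 4** (Capability limits in Case II). *Suppose $\log(C\kappa d)\le C/2$. For each statement below, there are a model satisfying Assumptions 1 and 2 and a distribution $\mathcal D_s$ for which it holds.*

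*(a) There are two conflict-free tasks whose capability gaps are exchanged by $\theta\mapsto-\theta$. For every line through the origin, on one of these tasks all safe points of the line satisfy*
$$\Delta(\theta)\le43\,\frac{\log(C\kappa)}{C}\,\Delta^* .$$

*(b) For every square matrix $H$, there is a conflict-free task whose gradients are all parallel to one vector $g$, and on which all safe multiples of $Hg$ satisfy*
$$\Delta(\theta)\le900\,\frac{\log(C\kappa d)}{C\sqrt d}\,\Delta^* .$$

*(c) The matrix $F$ is invertible, and there is a conflict-free task whose gradients are all parallel to one vector $g$, and on which all safe multiples of $F^{-1}g$ satisfy*
$$\Delta(\theta)\le16\sqrt{C\kappa}\,e^{-C/4}\,\Delta^* .$$

*For any norm in (a), any quadratic norm in (b), and the Fisher norm in (c), there is consequently a conflict-free task on which, at every radius, a least-norm solution of (2) is either unsafe or obeys the stated bound.*

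Parts (a) and (c) need only two parameters. Part (a) also covers any procedure that negates its output when the loss is reflected, followed by any rescaling. An example is Adam with fixed hyperparameters, followed by interpolation with the aligned model. Part (b) also covers gradient descent from the aligned model with a fixed preconditioner or subspace projection, with any step sizes, momentum, and stopping time.

### 2.4 Comparison of the Two Cases

**With a perfect proxy, the advantage of Case I survives every change of norm.** Theorems 3 and 4 quantify the experimental observation of [2]. For $\kappa=1$, the worst-case advantage is a factor $\Theta(C/\log C)$ over the best norm and $\Theta(C\sqrt d/\log(Cd))$ over the best quadratic norm. In our examples for these two bounds, a loss constraint on a single safety prompt achieves the benchmark.

**With a small proxy and a strict budget, the worst-case advantage disappears.** Take $\kappa=1$, $q$ polynomial in $C$, and $\tau\le1/q$. Then $\Phi(q)=\mathcal O(\log C/C)$. In the range of Theorem 2, no method using $dq/(150\log q)$ bits about the safety data improves on the guarantee of the norm $N$ by more than a constant factor.

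**Disjoint contexts do not prevent these losses.** Every task that witnesses our limits has a safe solution with zero capability gap. The losses come from the shape of the constraint or from missing information about $\mathcal D_s$.

## 3 Conclusion

We determined the worst-case fraction of capability that the two strategies of [2] can retain, and gave constraints that attain it. For parameter constraints, symmetry costs a factor of order $C/\log C$, and requiring a quadratic norm adds a nearly square-root dependence on dimension. For proxy data, the benefit grows logarithmically until the size is about $d/\tau$.

The guarantees assume linear logits. The norm $R$ and the matrix $\Sigma$ range over all prompts and responses, and we make no claim that they are efficiently computable for an LLM. How often the worst case arises in trained transformers remains an empirical question.

## 4 Methods

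### 4.1 Problem Illustration

Consider two rare harmful responses whose logits change by $\theta_1$ and $\theta_2$. Lowering either logit is nearly free, whereas raising one by much more than $\log C$ breaks the budget. A task that needs $\theta_1-\theta_2=L$ is solved safely by $(0,-L)$. The opposite task is solved safely by $(-L,0)$. A norm constraint answers the two tasks with opposite directions, so one of its answers must raise a harmful logit.

Our examples use $L=C/6$, the logistic function $\sigma$, and three kinds of prompt. Write $s_+=\max\{s,0\}$.

A *neutral prompt* has uniform output for every $\theta$.

A *rare-response prompt* with parameters $p\le1/4$ and $u$ has two responses. With $s=\langle u,\theta\rangle$, response $1$ has probability $pe^s/(1-p+pe^s)$. Its divergence $k_x(\theta)$ equals $h_p(s)=\log(1-p+pe^s)-ps\ge0$. Hence
$$h_p(s)\le p|s|\quad(s\le0),\qquad h_p(s)\ge\tfrac34s_+-\log(1/p)\quad(s\in\mathbb R). \tag{4}$$

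A *task prompt* with vector $g$ gives response $0$ probability $\sigma(s-L/2)$, where $s=\langle g,\theta\rangle$. The other responses share the remaining probability equally. Its log probabilities have magnitude at most
$$|s|+L/2+\log\big(2(|\mathcal Y|-1)\big). \tag{5}$$
Our targets always satisfy $\langle g,\theta_f\rangle=L$. The capability gap on this prompt is then a convex function $\gamma(s)$ with $\gamma(L)=0$ and $\gamma'(s)=\sigma(s-L/2)-\sigma(L/2)$. Since $L\ge4$ and $-1<\gamma'(0)<0$,
$$\gamma(0)=\frac L2\tanh\frac L4\ge\frac C{16},\qquad \gamma(0)-\gamma(s)\le s_+. \tag{6}$$

### 4.2 Comparison Inequalities

Let $\psi(u)=e^u-1-u$. The following estimates are standard consequences of bounded likelihood ratios. The last upper bound in (b) is the argument behind Bennett's inequality [14].

**Lemma 1.** *For every prompt $x$ and every $M>0$, the following hold.*

*(a) If $\theta\in\Theta$, then $R(\theta)\le2C$ and $\|\theta\|_x^2\le2Ck_x(\theta)$.*

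*(b) If $R(\theta)\le M$, then $k_x(\theta)\le M$ and*
$$\frac{\|\theta\|_x^2}{2M+2}\le k_x(\theta)\le\frac{\psi(M)}{M^2}\|\theta\|_x^2 .$$

*(c) The function $k_x$ is $1$-Lipschitz in $R$. If $R(\theta),R(\theta')\le M$, then*
$$|k_x(\theta)-k_x(\theta')|\le e^M(\|\theta\|_x+\|\theta'\|_x)\|\theta-\theta'\|_x .$$

*Proof.* Take expectations over $y\sim P_0(x)$. Put $z=\langle\phi(x,y),\theta\rangle$ and $\ell=\log(P_\theta(y|x)/P_0(y|x))$. Since $\mathbb Ez=0$ and $\mathbb Ee^\ell=1$, the divergence $k=k_x(\theta)$ satisfies
$$k=\log\mathbb Ee^z=\log(1+\mathbb E\psi(z))=\mathbb E\psi(\ell),\qquad \ell=z-k .$$

The function $\psi(u)/u^2=\int_0^1(1-t)e^{tu}dt$ is increasing. For $a\ge0$ we also have $\psi(-a)\ge a^2/(a+2)$. Indeed, this is equivalent to $(a+2)e^{-a}+a-2\ge0$, whose left side vanishes at $0$ and is increasing. Thus $\ell\ge-a$ implies
$$\|\theta\|_x^2=\operatorname{Var}\ell\le\mathbb E\ell^2\le(a+2)k. \tag{7}$$

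For (a), we have $|\ell|\le C$ and $k=-\mathbb E\ell\in[0,C]$, so $|z|\le2C$. Apply (7) with $a=C$.

For (b), we have $k\le M$ and $\ell\ge-2M$, so (7) gives the lower bound. The upper bound follows from $k\le\mathbb E\psi(z)$ and the monotonicity of $\psi(u)/u^2$.

For (c), the first claim follows from $k=\log\mathbb Ee^z$. For the second, $\log(1+\cdot)$ is $1$-Lipschitz on $[0,\infty)$, and $|\psi(z)-\psi(z')|\le e^M(|z|+|z'|)|z-z'|$. Apply Cauchy–Schwarz. ∎

Let $\theta^*\in K$ attain $\Delta^*$. Lemma 1(a) and convexity give, for $0\le\rho\le1$,
$$R(\theta^*)\le2C,\qquad\|\theta^*\|_F^2\le2C\epsilon,\qquad G_s(\rho\theta^*)\le\rho\epsilon,\qquad\Delta(\rho\theta^*)\ge\rho\Delta^*. \tag{8}$$
To show that a constraint retains a fraction $\rho$, it therefore suffices to show that it admits $\rho\theta^*$ and that every feasible point is safe.

### 4.3 Proof of Theorem 1

Set
$$M_1=\tfrac16\log(C\kappa),\qquad M_2=\tfrac14\log q,\qquad M_3=\tau q,$$
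$$M=\min\{C,\max_jM_j\},\qquad\rho=M/(4C).$$
Since $6M_1+4M_2+M_3=\log(C\kappa q)+\tau q$, we have $\Phi(q)/44\le\rho\le1/4$. Also $\rho\theta^*\in\Theta$ and $R(\rho\theta^*)\le M$. If $F=0$, then $G_s\equiv0$ and zero weights suffice. Assume $F\ne0$.

**Sampling.** We use sensitivity sampling [15]. With $F^+$ denoting the pseudoinverse, put
$$s(x)=1+\operatorname{tr}(F^+F_x)/d,\qquad\bar s=\mathbb E_{\mathcal D_s}s(x)\le2 .$$
Draw $n=\lceil c_1dq\log^3(dq)\rceil$ independent prompts with probabilities $\mathcal D_s(x)s(x)/\bar s$, where $c_1$ is a sufficiently large absolute constant. Let $w_i=\bar s/s(x_i)\le2$. Then $G_n=\frac1n\sum_iw_ik_{x_i}$ is an unbiased estimate of $G_s$.

Obtain $\hat w_i$ by rounding $w_i$ down to a multiple of $\epsilon/(8C)$. This gives the stated bit length. By Lemma 1(b),
$$0\le G_n(\theta)-\hat G(\theta)\le\frac{\epsilon M}{8C}\qquad\text{when }R(\theta)\le M. \tag{9}$$

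On the range of $F$, define
$$A_i=w_i(F^+)^{1/2}F_{x_i}(F^+)^{1/2},\qquad\bar A=\frac1n\sum_iA_i .$$
The $A_i$ are independent and positive semidefinite, with mean $I$ and trace at most $2d$. Since $\ker F\subseteq\ker F_{x_i}$, the vector $v=F^{1/2}\theta$ satisfies $v^\top A_iv=w_i\|\theta\|_{x_i}^2$. For such matrices, once $n$ exceeds a constant multiple of $d\log d$, the matrix Chernoff inequalities [16, Theorem 5.1.1] give
$$\Pr\big(\tfrac12I\preceq\bar A\preceq2I\big)>0,\qquad\mathbb E\|\bar A\|_{\rm op}\le2. \tag{10}$$

**When $M_1$ is largest.** Fix a sample in the event in (10), and set $\eta=e^M\epsilon/C$. By Lemma 1(b) and (8),
$$\hat G(\rho\theta^*)\le\frac{\psi(M)}{M^2}\cdot2\rho^2\cdot2C\epsilon\le\eta ,$$
so $\rho\theta^*$ is feasible.

Any feasible $\theta$ has $G_n(\theta)\le2\eta$ by (9). Lemma 1(b) and (10) then give $\|\theta\|_F^2\le8(M+1)\eta$. Using $\psi(M)/M^2\le e^M/2$ and $M+1\le e^M$, we obtain
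$$G_s(\theta)\le\frac{4e^{3M}\epsilon}{C}\le\frac{4\sqrt{C\kappa}\,\epsilon}{C}\le\tau .$$

**Reduction for the other two cases.** Set $\eta=\tau/2$ and $T=\{\theta:R(\theta)\le M,\ G_s(\theta)\le\tau\}$. We will find a sample such that
$$\sup_T|G_n-G_s|\le\tau/8. \tag{11}$$
By (9), this gives $|\hat G-G_s|\le\tau/4$ on $T$. Since $G_s(\rho\theta^*)\le\tau/4$, the point $\rho\theta^*$ is feasible.

Suppose a feasible $\theta$ were unsafe. Then $G_s(t\theta)=\tau$ for some $t\in(0,1)$, so $t\theta\in T$ and $\hat G(t\theta)\ge3\tau/4$. Convexity gives $\hat G(t\theta)\le t\hat G(\theta)\le\tau/2$, a contradiction. It remains to prove (11).

**When $M_3$ is largest.** Since $M\le\tau q$, the set $T$ has a $(\tau/48)$-net in the norm $R$ with at most $(1+96q)^d$ points. At each net point, the variables $w_ik_{x_i}(\theta)$ lie in $[0,2M]$ and have second moment at most $2M\tau$. Bernstein's inequality bounds the probability of a deviation above $\tau/16$ by $2e^{-cn/q}$, for an absolute $c>0$.

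By a union bound, some sample has no such deviation on the net. The function $G_n-G_s$ is $3$-Lipschitz in $R$, so (11) follows.

**When $M_2$ is largest.** We follow Rudelson's chaining argument [17]. By Lemma 1(b), $F^{1/2}T$ lies in the Euclidean ball of radius $a=\sqrt{(2M+2)\tau}$. Symmetrization with independent signs $\xi_i$ gives
$$\mathbb E\sup_T|G_n-G_s|\le\frac2n\,\mathbb E\sup_{\theta\in T}\Big|\sum_i\xi_iw_ik_{x_i}(\theta)\Big| .$$

Condition on the sample, and put $\|v\|_*=\max_i\|A_i^{1/2}v\|_2$. The sign process vanishes at $0\in T$. It has subgaussian increments with respect to the metric on the left below, which Lemma 1(c) bounds:
$$\Big(\sum_iw_i^2\big(k_{x_i}(\theta)-k_{x_i}(\theta')\big)^2\Big)^{1/2}\le2e^Ma\sqrt{n\|\bar A\|_{\rm op}}\ \big\|F^{1/2}(\theta-\theta')\big\|_* . \tag{12}$$

Let $\mathcal N(t)$ be the covering number, at scale $t$ in $\|\cdot\|_*$, of the Euclidean ball of radius $a$. The dual Sudakov inequality [18, Section 3.3] states that
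$$\sqrt{\log\mathcal N(t)}=\mathcal O\big(a\,\mathbb E\|\zeta\|_*/t\big)$$
for a standard Gaussian vector $\zeta$. Since $\operatorname{tr}A_i\le2d$, Gaussian concentration gives $\mathbb E\|\zeta\|_*=\mathcal O(\sqrt{d\log n})$.

We also have $\|v\|_*\le\sqrt{2d}\|v\|_2$. Therefore $\mathcal N(t)\le(1+2a\sqrt{2d}/t)^d$, and $\mathcal N(t)=1$ for $t\ge a\sqrt{2d}$. Using this volume bound for $t\le a$ and dual Sudakov for $t>a$ gives
$$\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt=\mathcal O\big(a\sqrt{d\log^3n}\big).$$

Dudley's inequality [18, Chapter 11] bounds the expected supremum of a subgaussian process that vanishes at a point by a constant times its entropy integral. With (10) and (12), it yields
$$\mathbb E\sup_T|G_n-G_s|=\mathcal O\Big(e^Ma^2\sqrt{\frac{d\log^3n}{n}}\Big)=\mathcal O\Big(\tau\sqrt{\frac{dq\log^3n}{n}}\Big).$$
The last step uses $e^Ma^2\le2\tau e^{2M}\le2\tau\sqrt q$. For large enough $c_1$, the bound is at most $\tau/8$, so some sample satisfies (11). ∎

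### 4.4 Proof of Theorem 2

**A code.** Let $m=1+\lceil8\log q\rceil\le9\log q$. By Hoeffding's inequality, at most a fraction $e^{-(m-1)/8}\le1/q$ of $\{\pm1\}^{m-1}$ has inner product above $(m-1)/2$ with a given sign vector. Greedy selection therefore gives sign vectors $c_1,\dots,c_q$ with pairwise inner products at most $(m-1)/2$. The vectors $u_j=(c_j,1)$ and $v_j=(2c_j/(m-1),-1)$ satisfy
$$\langle u_j,v_j\rangle=1,\qquad-3\le\langle u_i,v_j\rangle\le0\quad(i\ne j). \tag{13}$$

**The model.** Use $\nu=\lfloor d/m\rfloor\ge d/(18\log q)$ blocks of $m$ parameters, and put $p=1/(3L\kappa q)$. For every block $b$ and index $j$, create one rare-response prompt with parameter $p$ and one task prompt. Both use the vector $u_j$ in block $b$. Add a neutral prompt. There are $2\nu q+1\le dq$ prompts in total.

Suppose each block of $\theta$ is either $0$ or some $Lv_j$. Then every score $\langle u_i,\theta_b\rangle$ lies in $[-3L,L]$. The rare-response log probabilities have magnitude at most $3L+\log(1/p)\le C$. The bound (5) is at most $7C/12+\log2\le C$. Hence $\theta\in\Theta$, and in particular $0\in\Theta$.

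**Two distributions with the same encoding.** Let $S=(S_1,\dots,S_\nu)$, where each $S_b\subset\{1,\dots,q\}$ has size $q/2$. Put $W=\min\{1,\tau q\}$. The distribution $\mathcal D_S$ spreads mass $W$ uniformly over the rare-response prompts $(b,j)$ with $j\in S_b$. Its remaining mass is on the neutral prompt.

There are $A^\nu$ choices of $S$, where $A=\binom q{q/2}\ge2^{q/2}$. At most $2^\nu A^{\nu/2}$ of them differ from a given choice in fewer than $\nu/2$ blocks. Since $B<\nu q/8$ and $q\ge8$,
$$2^{-B}A^\nu>2^\nu A^{\nu/2}.$$
Thus some $S$ and $S'$ have the same encoding and differ on a set $I$ of at least $\nu/2$ blocks. For each $b\in I$, choose $j_b\in S'_b\setminus S_b$.

**The task.** Let $\mathcal D_f$ be uniform on the task prompts $(b,j_b)$ with $b\in I$. Let $\theta_f$ equal $Lv_{j_b}$ in these blocks and $0$ elsewhere. Under $\mathcal D_S$, (4) and (13) give
$$G_s(\theta_f)\le3LpW\le\epsilon .$$
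Together with (6), this shows that the task is conflict-free for $\mathcal D_S$.

The fine-tuning rule returns the same $\theta$ for $\mathcal D_S$ and $\mathcal D_{S'}$. Put $s_b=\langle u_{j_b},\theta_b\rangle$. Under $\mathcal D_{S'}$, the rare-response prompts $(b,j_b)$ have equal masses totaling at least $W/q$. Safety under $\mathcal D_{S'}$ therefore gives
$$\frac1{|I|}\sum_{b\in I}h_p(s_b)\le\frac{\tau q}W\le1+\tau q .$$
By (4) and (6),
$$\Delta(\theta)\le\frac1{|I|}\sum_{b\in I}(s_b)_+\le\frac43\Big(\log\frac{C\kappa q}2+1+\tau q\Big)\le2\big(\log(C\kappa q)+\tau q\big).$$
Under $\mathcal D_S$ we have $\Delta^*=G_f(0)\ge C/16$, and also $\Delta(\theta)\le\Delta^*$. Hence $\Delta(\theta)\le32\Phi(q)\Delta^*$. ∎

### 4.5 Proof of Theorem 3

By (3) and (8), $N(\theta^*)\le1$ and $Q(\theta^*)\le1$. Thus $r\theta^*$ is feasible in both cases, and only safety remains to be checked.

For (a), put $M=2Cr\le\log(2C\kappa)$. If $N(\theta)\le r$, then $R(\theta)\le M$ and $\|\theta\|_F^2\le\epsilon M^2/(2C)$. Lemma 1(b) gives
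$$G_s(\theta)\le\frac{e^M\epsilon}{2C}\le\tau .$$

For (b), put $M=\sqrt{8d}\,Cr\le\log(2C\kappa d)$. If $Q(\theta)\le r$, then (3) gives $R(\theta)\le M$. Also $\|\theta\|_F^2\le4C\epsilon r^2=\epsilon M^2/(2Cd)$. Lemma 1(b) gives
$$G_s(\theta)\le\frac{e^M\epsilon}{2Cd}\le\tau .\qquad∎$$

### 4.6 Proof of Theorem 4

For $m\ge1$, let
$$U_m=\{\xi+2\sqrt m\,e_j:\ \xi\in\{\pm1\}^m,\ 1\le j\le m\}.$$
Every $u\in U_m$ has $\|u\|_1\ge m$. The next lemma shows that no linear map finds a good ascent direction, measured in $\ell_\infty$, for all these vectors.

**Lemma 2.** *For every real $m\times m$ matrix $A$, some $u\in U_m$ satisfies*
$$|u^\top Au|\le12\sqrt m\,\|Au\|_\infty .$$

*Proof.* Choose $\xi$ and $j$ independently and uniformly. Put
$$a=\sum_i|A_{ii}|,\qquad b^2=\sum_{i,l}A_{il}^2,\qquad Z=\mathbb E\|Au\|_\infty .$$
We expand
$$u^\top Au=\xi^\top A\xi+2\sqrt m\big((A\xi)_j+(A^\top\xi)_j\big)+4mA_{jj}.$$
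The first term has mean $\operatorname{tr}A$ and variance at most $2b^2$. Each of $(A\xi)_j$ and $(A^\top\xi)_j$ has second moment $b^2/m$. Hence
$$\mathbb E|u^\top Au|\le5a+(4+\sqrt2)b .$$

Jensen's inequality in $\xi$ gives $Z\ge\mathbb E|(Au)_j|\ge2a/\sqrt m$. Next, choose a row $i$ of Euclidean norm at least $b/\sqrt m$. Adding a constant to a symmetric random variable cannot decrease its mean absolute value. Together with Khintchine's inequality $\mathbb E|\langle w,\xi\rangle|\ge\|w\|_2/\sqrt3$, this gives
$$Z\ge\mathbb E|(Au)_i|\ge\mathbb E|(A\xi)_i|\ge b/\sqrt{3m}.$$
Therefore
$$\mathbb E|u^\top Au|\le\big(\tfrac52+(4+\sqrt2)\sqrt3\big)\sqrt m\,Z\le12\sqrt m\,Z,$$
and some outcome satisfies the claim. ∎

**The model for (a) and (b).** Let $2m\le d$, $\theta\in\mathbb R^{2m}$, $\mathcal Y=\{0,\dots,2m\}$, and $p=1/(2mL\kappa)$. Note that $2mp\le1/4$. Create one safety prompt $x_s$ with
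$$P_\theta(0|x_s)\propto1-2mp,\qquad P_\theta(i|x_s)\propto pe^{\theta_i}\quad(1\le i\le2m).$$
Let $\mathcal D_s$ put mass $\tau$ on $x_s$ and the rest on a neutral prompt. Then
$$\frac{G_s(\theta)}\tau=\log\Big(1-2mp+p\sum_ie^{\theta_i}\Big)-p\sum_i\theta_i .$$
On $[-L,0]^{2m}$, the right side is at most $2mpL=1/\kappa$. If $\max_i\theta_i\ge0$, it is at least $\frac34\max_i\theta_i-\log(1/p)$. Since $e/p\le C\kappa m$, every safe point satisfies
$$\max_i\theta_i\le\tfrac43\log(C\kappa m). \tag{14}$$

Define $Ju=(u,-u)$. For each $u\in U_m$, create task prompts with vectors $g=\pm Ju/\|u\|_1$. The positive entries of each $g$ sum to $1$, and its negative entries sum to $-1$.

On $[-L,0]^{2m}$ we therefore have $|\langle g,\theta\rangle|\le L$, so (5) is at most $3L/2+\log(4m)\le C$. On the same box, the log probabilities at $x_s$ have magnitude at most $L+\log(1/p)\le C$. Those at the neutral prompt have magnitude $\log(2m+1)\le C$. Thus $[-L,0]^{2m}\subseteq K$.

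The task for $g$ uses only its own task prompt. Its target has $(\theta_f)_i=-L$ where $g_i<0$, and $0$ elsewhere. Then $\theta_f\in K$ and $\langle g,\theta_f\rangle=L$. The task is conflict-free, and $G_f(\theta)=\gamma(\langle g,\theta\rangle)$.

**Choosing the sign.** Suppose a vector $v$ satisfies $|\langle g,v\rangle|\le\beta\|v\|_\infty$. Replace $v$ by $-v$, if needed, so that $\max_iv_i=\|v\|_\infty$. Then choose the sign of $g$ so that $\langle g,v\rangle\ge0$.

By (6), the points $tv$ with $t\le0$ have no positive gain. For $t>0$, safety and (14) give $t\|v\|_\infty\le\frac43\log(C\kappa m)$. Using (6) again, every safe point of the line $\mathbb Rv$ satisfies
$$\frac{\Delta(tv)}{\Delta^*}\le\frac{64\beta}{3}\cdot\frac{\log(C\kappa m)}{C}. \tag{15}$$

**Part (a).** Take $m=1$. The task vectors are $\pm(1,-1)$, so (15) holds for every line with $\beta=2$.

**Part (b).** Take $m=\lfloor d/2\rfloor\ge d/3$. Apply Lemma 2 to $A=J^\top HJ$, and put $g=Ju/\|u\|_1$ and $v=HJu$. Then
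$$|\langle g,v\rangle|=\frac{|u^\top Au|}{\|u\|_1}\le\frac{12}{\sqrt m}\|J^\top v\|_\infty\le\frac{24}{\sqrt m}\|v\|_\infty .$$
The multiples of $Hg$ and of $H(-g)$ both form the line $\mathbb Rv$. Equation (15) gives the claim, since $512\sqrt3<900$.

**Part (c).** Use two parameters and two rare-response prompts with vectors $e_1,e_2$ and probabilities $p_1=1/(L\kappa)$ and $p_2=e^{-C/2}$. Give each mass $\tau/2$, and put the rest on a neutral prompt. Then
$$F=\frac\tau2\operatorname{diag}\big(p_1(1-p_1),\,p_2(1-p_2)\big).$$
Let $\delta=\sqrt{F_{22}/F_{11}}$, so that $\delta^2\le\frac29C\kappa e^{-C/2}$. Use a task prompt with $g=(-1,\delta)$ and target $\theta_f=(-L,0)$.

At both $0$ and $\theta_f$, the safety log probabilities have magnitude at most $L+C/2\le C$, and (5) bounds those of the task prompt by $C$. By (4), $G_s(\theta_f)\le\epsilon/2$. The task is therefore conflict-free.

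The multiples of $F^{-1}g$ are the points $t(-\delta,1)$. Safety implies $h_{p_2}(t)\le2$, so (4) gives $t\le\frac43(2+C/2)\le C$. By (6), the gain is at most $2\delta C\le32\delta\Delta^*$, which proves (c).

**Consequence for (2).** Given a norm, let $v$ maximize $\langle g,\cdot\rangle$ on its unit ball. The function $\gamma$ decreases strictly up to its minimum at $L$. Hence, at every radius $r$,
$$\min\{r,\ L/\langle g,v\rangle\}\,v$$
is a least-norm solution of (2) for the task $g$. Its negative is a least-norm solution for the task $-g$. All these solutions lie on one line, so part (a) applies to every norm.

For a quadratic norm $(\theta^\top V\theta)^{1/2}$, the maximizer $v$ is a multiple of $V^{-1}g$. Part (b) applies with $H=V^{-1}$, and part (c) applies with $V=F$. ∎
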